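# Necessary and Sufficient Uniqueness Conditions for a Class of Tensor Decompositions with Linearly Dependent Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PARALIND decomposition is a Tucker3 decomposition with a fixed core array. We give a necessary and sufficient condition for uniqueness of one of its component matrices. We assume that the component matrices have full column rank and that the nonzero core entries form a partial Latin square satisfying a separation condition. One form of the separation condition covers all nonzero values of these entries, and a weaker form covers generic values. The uniqueness condition is a single linear system. It holds over the real and the complex numbers, and also when the nonzero core entries are estimated. For unit weights and patterns without overlapping columns, it reduces to a combinatorial rule. It also implies that every Latin square of order at least 4 defines a Tucker3 model that is unique for generic core entries. If the partial Latin square assumption or the separation condition is dropped, the linear test can fail, and deciding uniqueness is at least as hard as graph isomorphism.

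**Key words.** PARALIND, CONFAC, constrained Tucker3, uniqueness, partial Latin square

**AMS subject classifications.** 15A69, 14L24, 05B15

## 1. Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of outer products $a_r\circ b_r\circ c_r$. The Tucker3 decomposition lets all columns of the three component matrices interact:

$$T=(A,B,C)\cdot G=\sum_{i=1}^{R_1}\sum_{j=1}^{R_2}\sum_{k=1}^{R_3} g_{ijk}\,(a_i\circ b_j\circ c_k). \tag{1.1}$$

CP is unique under mild conditions [15], [16], [6], whereas Tucker3 with a free core $G$ is not.

The PARALIND decompositions of Bro et al. [2] lie between the two. They are CP decompositions with component matrices $A\Psi$, $B\Phi$, $C\Omega$, where the constraint matrices $\Psi,\Phi,\Omega$ are fixed. Equivalently, they have the form (1.1) with the fixed core $G=\sum_r\psi_r\circ\phi_r\circ\omega_r$. When the columns of the constraint matrices are columns of identity matrices, the model is called CONFAC [1]. See [7] for an overview.

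Stegeman and de Almeida [20] derived a uniqueness condition for one component matrix from the ranks of linear combinations of the core slices. Stegeman and Lam [21] sharpened it, and Guo et al. [11] gave conditions of Kruskal type. These conditions are sufficient but not necessary. Already for the four terms

$$a_1\circ b_1\circ c_1+a_2\circ b_2\circ c_2+a_3\circ b_3\circ c_3+a_1\circ b_2\circ c_3, \tag{1.2}$$

uniqueness requires a separate argument [21, Example 2]. Other results concern particular cores, such as block terms [5] and the sparse $3\times3\times3$ core of Kiers, Ten Berge, and Rocci [14].

When $A,B,C$ have full column rank, alternative decompositions correspond to symmetries of $G$. The symmetries near the identity are found from a linear system, whose solutions form the symmetry Lie algebra of $G$; see, e.g., [4], [12]. The difficulty lies with the other symmetries. Section 2.2 of [21] contains a small model with finitely many essentially different solutions, and no local test detects these.

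In this paper we show that, for a large class of cores, the linear system decides uniqueness. The class contains CP, the rank-$(L_r,L_r,1)$ block term cores, (1.2), and $n\times n\times n$ CONFAC cores with $n^{3/2}$ terms. With generic weights it contains all Latin squares of order at least 4. We also show that the example in [21, section 2.2] reflects a real obstacle: outside the class, deciding uniqueness is as hard as graph isomorphism.

The proof has two parts. First, if the support of the core is a partial Latin square, then after a diagonal rescaling every connected component of its symmetry group contains a unitary element (Theorem A.1). No stability assumption is needed for this. Second, unitary symmetries preserve the singular values of slices, and not only their ranks. A fourth-moment identity then restricts the ways in which columns can be mixed to two configurations, and the linear system detects both.

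Several ingredients are borrowed.

- Norm minimization on orbits is due to Kempf and Ness [13]; see [9] for the associated gradient flow.
- Partial Latin squares are the *free supports* of Franz [8], who used the fact that their moment map is diagonal. Nice bases of Lie algebras [18] are used similarly.
- Our treatment of norms that depend only on absolute values follows Schneider and Turner [19].
- Our argument for generic weights is modeled on Connelly's stress argument for global rigidity [3].

The paper is organized as follows. Section 2 states the uniqueness conditions, section 3 explains how to check them, and section 4 gives examples. Section 5 treats partial uniqueness. Section 6 shows what happens without our assumptions, and section 7 contains a discussion. The main proofs are in Appendices A and B.

## 2. Uniqueness conditions for PARALIND

The field is $\mathbb R$ or $\mathbb C$. Throughout, $A,B,C$ have full column rank and $G$ has no zero slice. A matrix is *monomial* if it is a permutation matrix times a nonsingular diagonal matrix.

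The *pattern* $S$ is the set of positions of the nonzero entries of $G$. Its elements are called *terms*, and the corresponding entries are called *weights*. We regard the three index sets as disjoint and call their elements *columns*. A column is *used* once for each term that contains it. Two columns are *neighbors* if they lie in a common term.

**Definition 2.1.** The matrix $A$ is *unique* if $(\bar A,\bar B,\bar C)\cdot G=(A,B,C)\cdot G$ implies that $\bar A$ equals $A$ times a monomial matrix. It is *unique with free weights* if the same conclusion follows from $(\bar A,\bar B,\bar C)\cdot G'=(A,B,C)\cdot G$, where $G'$ is any array of the same size as $G$ that vanishes outside $S$.

The first notion is PARALIND uniqueness as in [21]. The second is uniqueness in the constrained Tucker3 model.

### 2.1. A necessary and sufficient condition

We call $S$ *Latin* if any two terms have at most one column in common. The slices of $G$ in each mode then have disjoint supports, so $G$ has multilinear rank $(R_1,R_2,R_3)$.

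Two columns of one mode *overlap* if they have two common neighbors that belong to the same mode. We use two ways of telling columns $x,y$ of one mode apart.

- A *scaling* assigns a number $\xi_x$ to each column, such that $\xi_a+\xi_b+\xi_c=0$ for every term $(a,b,c)$. It *separates* $x$ and $y$ if $\xi_x\ne\xi_y$.
- A *trade* assigns a number $z_s$ to each term, such that $\sum_{s\ni x}z_s=0$ for every column $x$. It *touches* $x$ if $z_s\neq0$ for some $s\ni x$. It *separates* $x$ and $y$ if it touches exactly one of them.

For square matrices $X=(X_1,X_2,X_3)$ of orders $R_1,R_2,R_3$, put

$$X*G=(X_1,I,I)\cdot G+(I,X_2,I)\cdot G+(I,I,X_3)\cdot G .$$

Our uniqueness condition is

$$X*G=0\quad\text{implies that}\quad X_1\text{ is diagonal}. \tag{2.1}$$

**Theorem 2.2.** *Let $A,B,C$ have full column rank and let $S$ be Latin. Assume one of the following:*

*(a) every overlapping pair is separated by a scaling;*

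*(b) every overlapping pair is separated by a scaling or by a trade, and the weights are generic.*

*Then the following are equivalent: (i) $A$ is unique; (ii) $A$ is unique with free weights; (iii) condition (2.1) holds.*

*Proof.* See Appendix B. ∎

Here *generic* means outside a proper algebraic subset that depends only on $S$. Under (a) there are no exceptional weights. Conditions for $B$ and $C$ are obtained by permuting the modes. Since (2.1) is linear, a real decomposition covered by the theorem is unique over $\mathbb R$ if and only if it is unique over $\mathbb C$.

**Corollary 2.3.** *Let $A,B,C$ have full column rank and let $S$ be Latin. Suppose that, within each mode, all columns are used equally often and any two are separated by a trade. Then, for generic weights, $A$, $B$, and $C$ are unique with free weights. This applies to every Latin square of order $n\ge4$.*

*Proof.* See Appendix B. ∎

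### 2.2. A combinatorial condition for CONFAC

Consider a CONFAC model whose interaction matrices $\Psi\Phi^T$, $\Psi\Omega^T$, $\Phi\Omega^T$ have entries 0 and 1 and contain no $2\times2$ submatrix of ones. This says exactly that all weights are 1, that $S$ is Latin, and that no two columns overlap.

A *rung* is an ordered pair $(x,y)$ of distinct columns of one mode. Rungs $(x,y)$ and $(x',y')$ are *linked* if $\{x,y',z\}$ and $\{y,x',z\}$ are terms for some column $z$. The link *covers* the first of these terms at $(x,y)$ and the second at $(x',y')$.

A *ladder* is a path of at least two distinct rungs, or a cycle of an even number of distinct rungs, with two properties:

- consecutive rungs are linked;
- at each rung $(x,y)$, these links cover every term containing $x$ exactly once.

In particular, the first column of each rung of a ladder is used at most twice.

**Theorem 2.4.** *Let $A,B,C$ have full column rank, let $S$ be Latin without overlapping pairs, and let all weights be 1. Then $A$ is unique if and only if no ladder has a rung in the first mode.*

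*Proof.* See Appendix B. ∎

## 3. How to check the conditions

Let $N$ be the incidence matrix of columns and terms. For CONFAC with distinct terms, $N$ consists of $\Psi$, $\Phi$, $\Omega$ stacked on top of each other. Scalings form the left null space of $N$, and trades form its right null space. A trade separates $x$ and $y$ exactly when the subspace of trades not touching $x$ differs from the corresponding subspace for $y$.

Condition (2.1) is a linear system in $R_1^2+R_2^2+R_3^2$ unknowns. Hence the assumptions on the pattern and condition (2.1) can all be checked by Gaussian elimination, in polynomially many operations. In contrast, the systems of minors in [21, section 3] grow exponentially with the ranks of the slices.

The system splits in a useful way. In a Latin pattern, changing one column of a term never produces another term. Therefore

$$X*F\ \text{ vanishes on } S\ \text{ whenever } F \text{ is supported in } S \text{ and } X \text{ has zero diagonal}. \tag{3.1}$$

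It follows that the diagonal part of a solution of $X*G=0$ is again a solution. The diagonal solutions are the scalings. Thus, under the assumptions of Theorem 2.2, all three component matrices are unique if and only if

$$\dim\{X: X*G=0\}=R_1+R_2+R_3-\operatorname{rank}N .$$

## 4. Examples of uniqueness

*Example 1.* In (1.2), two columns of one mode have at most one common neighbor in total. Two links at a rung would supply two common neighbors. So the first column of every rung of a ladder is used once. However, every link involves the term $(1,2,3)$, whose columns are all used twice. There is no ladder, and $A,B,C$ are unique. This recovers [21, Example 2], and Theorem 2.2 adds uniqueness with free weights.

*Example 2.* The model of [21, Example 3], taken from [2], can be written as

$$\sum_{f=1}^3\big(a_f\circ(b_{2f-1}-b_{2f})\circ c_f+a_f\circ b_{2f}\circ c_4\big).$$

A change of basis in the second mode does not affect the uniqueness of $A$ or $C$. After such a change, the terms are $(f,2f-1,f)$ and $(f,2f,4)$. As in Example 1, the first column of a rung of a ladder must be used once, so $A$ is unique. The rungs $(c_f,c_4)$ and $(b_{2f},b_{2f-1})$ form a ladder. It produces the alternatives $c_f+\tau c_4$ observed in [21].

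*Example 3.* Let $p$ be an odd prime, index each mode by $\mathbb F_p^2$, and put $\gamma(t)=(t,t^2)$. Take the terms

$$(u,\ u+\gamma(t),\ u+2\gamma(t)),\qquad u\in\mathbb F_p^2,\ t\in\mathbb F_p ,$$

with unit weights. This pattern is Latin. A nonzero difference $\gamma(t)-\gamma(t')$ determines $t$ and $t'$, so no two columns overlap. Every column is used $p\ge3$ times, so there is no ladder and $A,B,C$ are unique. Here $n=p^2$ columns per mode carry $n^{3/2}$ terms.

*Example 4.* Assumption (a) allows many overlaps. If $\Psi=I$ in a CONFAC model and the terms have distinct pairs $(b,c)$, then $\xi_b$ and $\xi_c$ can be chosen freely, and scalings separate all pairs. The same is true for any pattern with terms of the form $(i,j,i+j)$. In these cases Theorem 2.2 amounts to the familiar fact that the normalizer of a torus permutes its weight spaces. The main content of the theorem concerns columns that no scaling separates.

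*Example 5.* A Latin square of order $n\geq2$ with unit weights is never unique. Indeed, $X=(J,-J,0)$, with $J$ the matrix of ones, violates (2.1). So genericity is needed in Corollary 2.3.

## 5. Partial uniqueness

Even when $A$ is not unique, many of its columns may be. In the next result neither the weights nor the pattern need to be known.

**Theorem 5.1.** *Let $(A,B,C)\cdot G=(A',B',C')\cdot G'$, where all six matrices have full column rank. Let both cores have no zero slice and have Latin patterns without overlapping pairs. Then every column of $A$ that is used $n\ge3$ times is proportional to a column of $A'$ that is used $n$ times. The same holds in the other modes. If all columns of $G$ are used at least three times, then the two decompositions, including their patterns, agree up to permutation and scaling.*

*Proof.* See Appendix B. ∎

In Example 2, the theorem shows that $c_4$ is identified although $C$ is not. The bound $n\ge3$ cannot be lowered. In

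$$\sum_{i=1}^2(a_0\circ b_i\circ c_i+a_i\circ b_0\circ c_i+a_i\circ b_i\circ c_0),$$

the pattern is Latin, no columns overlap, and every column is used twice. Yet columns 1 and 2 can be rotated simultaneously in the three modes.

## 6. Examples outside the class

Graph isomorphism is known to reduce to the isomorphism problem for two tensors [10]. The following theorem concerns the uniqueness of a single CONFAC decomposition.

**Theorem 6.1.** *From two graphs one can construct, in polynomial time, a CONFAC model that satisfies (2.1) and in which $A$ is unique if and only if the graphs are not isomorphic. The pattern can be chosen either (a) without overlapping pairs, or (b) Latin.*

*Proof.* Consider a core $\sum_r v_r\circ e_r\circ e_r$, where the nonzero vectors $v_r$ span the first mode. The alternatives for $A$ are exactly the matrices $Ag$ for which $g$ is nonsingular and permutes the lines spanned by the $v_r$, respecting multiplicities. Sufficiency is clear. For necessity, the combination of slices with coefficient vector $d$ has determinant $\prod_r d^Tv_r$, and this factorization is unique.

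We may assume that the graphs are nonempty. Add to graph $i$ an isolated vertex, and then a vertex $o_i$ adjacent to all other vertices. The resulting graphs $Y_1,Y_2$ are connected, and $o_i$ is the only vertex of $Y_i$ adjacent to all others. They are isomorphic exactly when the given graphs are.

(a) Take the bipartite vertex–edge incidence graph of $Y_1\sqcup Y_2$. Add at least three new vertices to each side, so that the sides have different sizes, and join each new vertex to the whole opposite side. The resulting graph $Z$ is 3-connected. It has an automorphism moving $o_1$ if and only if $Y_1\cong Y_2$.

Index the first mode by the vertices of $Z$ other than $o_1$. For each edge $uv$ take the vector $e_u+e_v$, where $e_{o_1}=0$. Expanding these sums gives a CONFAC pattern without overlapping pairs.

After changing signs on one side of $Z$, these vectors are its oriented incidence vectors. By Whitney's theorem [22], every automorphism of the cycle matroid of a 3-connected simple graph comes from a graph automorphism $\pi$. Since the matroid is connected, $\pi$ determines $g$ up to a scalar. Up to signs, $g$ is the action of $\pi$ on the vectors with sum zero, written in the basis of differences with $o_1$. It is monomial exactly when $\pi$ fixes $o_1$. There are finitely many $g$ up to scalars, so (2.1) holds.

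(b) Let $P$ be the $2\times2$ exchange matrix. The slices $I,P$ form a Latin pattern, and so do $I_4,\ P\otimes I,\ I\otimes P$. Both families can be diagonalized simultaneously over $\mathbb R$. Hence, using new columns in modes 2 and 3 each time, Latin patterns realize the families of vectors $\{e_u\}$, $\{e_u\pm e_v\}$, and $\{e_u\pm e_v\pm e_w\}$.

Take $e_v$ three times for each vertex of $Y_1\sqcup Y_2$, and $e_u\pm e_v$ twice for each edge. With four new basis vectors $f_1,f_1',f_2,f_2'$, take once each of

$$e_{o_1}\pm f_1,\quad e_{o_1}\pm f_1',\qquad\text{and}\qquad e_{o_2}\pm f_2\pm f_2' .$$

Any $g$ as above permutes the vertex lines according to an automorphism of $Y_1\sqcup Y_2$. The two displayed quadruples are the only minimal dependent sets among the lines of multiplicity one. So $g$ preserves or exchanges their spans $V_1,V_2$. The only vertex line in $V_i$ is that of $e_{o_i}$. Thus an exchange implies $Y_1\cong Y_2$.

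Suppose $g$ preserves $V_i$. Exactly 24 projective maps permute four points in general position in a plane. Eight of them fix a given diagonal point of this quadrangle, here $e_{o_i}$. The signed permutations of $f_i,f_i'$ account for all eight. Hence $g$ is monomial. This applies to all $g$ near the identity, so (2.1) holds.

Finally, an isomorphism $Y_1\to Y_2$ extends by $f_1\mapsto f_2+f_2'$ and $f_1'\mapsto f_2-f_2'$. Together with its inverse, it gives a $g$ that is not monomial. ∎

## 7. Discussion

For Latin patterns that satisfy the separation condition, local uniqueness, PARALIND uniqueness, and constrained Tucker3 uniqueness of a component matrix are the same property. One linear system decides it. By Theorem 6.1, a polynomial-time test for all CONFAC models, or even for all Latin ones, would decide graph isomorphism in polynomial time.

We do not claim that the separation condition is the weakest possible. Our results require component matrices of full column rank, and they do not characterize partial uniqueness in the blockwise sense of [21]. Theorem A.1 holds for every Latin pattern and may be useful for the patterns left out here.

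## Appendix A: Reduction to unitary symmetries

In both appendices we work over $\mathbb C$, which covers real alternatives as well. We view a triple of square matrices as one block diagonal matrix indexed by the columns. Let $\mathcal G$ be the group of nonsingular triples and $\mathfrak g$ its Lie algebra.

An algebraic subgroup $M\subseteq\mathcal G$ is *admissible* if it is closed under conjugate transposition and its Lie algebra contains the diagonal part of each of its elements.

**Theorem A.1.** *Let $M_0$ be admissible and let $\Theta$ have a Latin pattern. After replacing $\Theta$ by $t\cdot\Theta$ for a suitable positive diagonal $t\in M_0$, every connected component of $H=\{h\in M_0:h\cdot\Theta=\Theta\}$ contains a unitary element.*

We use the following standard facts [17], [13], [9]. Let $M$ be admissible, $K_M$ its unitary subgroup, and $\mathfrak p$ the set of Hermitian elements of its Lie algebra.

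- Every element of $M$ has the form $ke^Y$ with $k\in K_M$ and $Y\in\mathfrak p$.
- The space $K_M\backslash M$ is a complete, simply connected manifold of nonpositive curvature, on which $M$ acts isometrically from the right. Its geodesics are the curves $K_Me^{\tau Y}h$, with speed $\|Y\|$.
- For an array $v\ne0$, the function $F_v(K_Mh)=\log\|h\cdot v\|^2$ is geodesically convex. Consequently, the distance between two of its negative gradient flow lines is nonincreasing.

The gradient of $F_v$ at $K_Mh$ is represented by $\beta(h\cdot v)$, where $\beta(u)\in\mathfrak p$ is defined by

$$\operatorname{tr}(\beta(u)Y)=2\langle Y*u,u\rangle/\|u\|^2,\qquad Y\in\mathfrak p .$$

Let $\mathfrak d$ be the set of diagonal elements of $\mathfrak p$. By admissibility, its orthogonal complement in $\mathfrak p$ consists of the elements with zero diagonal. So (3.1) shows that $\beta(u)\in\mathfrak d$ whenever $u$ has a Latin pattern.

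**Lemma A.2.** *If $\beta(u)$ commutes with $M$, then the stabilizer of $u$ in $M$ is closed under conjugate transposition.*

*Proof.* Let $g=ke^Y$ fix $u$. The convex function $\varphi(\tau)=\log\|e^{\tau Y}\cdot u\|^2$ satisfies $\varphi(0)=\varphi(1)$. Hence $\varphi'(0)=\operatorname{tr}(\beta(u)Y)\le0$. The same argument for $g^{-1}=k^{-1}e^{-kYk^{-1}}$ gives the opposite inequality. So $\varphi'(0)=0$, and $\varphi$ is constant on $[0,1]$. Differentiating $\|e^{\tau Y}\cdot u\|^2$ twice gives $Y*u=0$. Thus $e^Y$ and $k$ fix $u$, and so does $g^*=e^Yk^{-1}$. ∎

*Proof of Theorem A.1.* For a real diagonal $\lambda$, let $\mathfrak n_\lambda$ consist of the $Y\in\mathfrak g$ with $Y_{xy}=0$ unless $\lambda_x>\lambda_y$. Put $N_\lambda=I+\mathfrak n_\lambda$. We maintain an admissible $M\subseteq M_0$ that commutes with $\lambda$ and satisfies

$$H\subseteq N_\lambda M. \tag{A.1}$$

Initially $M=M_0$ and $\lambda=0$.

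If $M$ fixes $\Theta$, then $H=(H\cap N_\lambda)M$. The first factor is a unipotent algebraic group, hence connected, and $M=K_M\exp\mathfrak p$. The theorem follows in this case.

Otherwise, we show that (A.1) holds with a proper admissible subgroup of $M$, possibly after rescaling $\Theta$ or changing $\lambda$. This suffices, since descending chains of algebraic groups are finite.

*Step 1: a component of $\Theta$ that must be fixed.* Give position $(a,b,c)$ the level $\lambda_a+\lambda_b+\lambda_c$. The group $M$ preserves levels and $\mathfrak n_\lambda$ raises them. Let $j$ be the lowest level whose component $\Theta_j$ is not fixed by $M$. Put

$$W=\{(Y*\Theta)_j:\ Y\in\mathfrak n_\lambda,\ (Y*\Theta)_i=0\text{ for all }i<j\}.$$

This subspace depends only on the components of $\Theta$ below level $j$, so it is $M$-invariant. Since $M^*=M$, the space $W^\perp$ is invariant too. By (3.1), $\Theta_j\in W^\perp$.

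Let $n\ell\in H$, with $n\in N_\lambda$ and $\ell\in M$. Then

$$n\cdot\Theta-\Theta=-\,n\cdot(\ell\cdot\Theta-\Theta).$$

This array vanishes below level $j$ and equals $\Theta_j-\ell\cdot\Theta_j$ at level $j$. The power series of the logarithm shows that the same holds for $(\log n)*\Theta$. Therefore $\Theta_j-\ell\cdot\Theta_j\in W\cap W^\perp$, and $\ell$ fixes $\Theta_j$.

Let $\mathfrak z$ be the set of elements of $\mathfrak d$ that commute with $M$. Split $\Theta_j$ according to the joint eigenspaces of $\mathfrak z$. These eigenspaces are $M$-invariant and are spanned by positions. Choose a part $v$ that is not fixed by $M$, and let $M_v$ be its stabilizer in $M$. Then $v$ has a Latin pattern, and $H\subseteq N_\lambda M_v$.

*Step 2: the flow.* Let $\xi(\tau)$ be the negative gradient flow of $f(\xi)=\log\|e^\xi\cdot v\|^2$ on $\mathfrak d$, started at 0. The gradient is bounded, so the flow exists for all $\tau\geq0$. Since $\beta(e^\xi\cdot v)\in\mathfrak d$, the curve $K_Me^{\xi(\tau)}$ is a flow line of $F_v$.

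Write $\mathfrak d=\mathfrak z\oplus\mathfrak z^\perp$. By the choice of $v$, the function $f$ is the sum of a linear function on $\mathfrak z$ and a function on $\mathfrak z^\perp$. So the projection $\eta(\tau)$ of $\xi(\tau)$ on $\mathfrak z^\perp$ follows the negative gradient flow of $f|_{\mathfrak z^\perp}$.

*Case 1: $\eta$ is bounded.* Then $f|_{\mathfrak z^\perp}$ has a critical point $\eta_0$. Rescale $\Theta$ and $v$ by $e^{\eta_0}\in M$. The inclusion $H\subseteq N_\lambda M_v$ persists, and now $\beta(v)\in\mathfrak z$. By Lemma A.2 and (3.1), $M_v$ is admissible. It is a proper subgroup of $M$.

*Case 2: $\eta$ is unbounded.* Let $\mu$ be a limit of $-\eta(\tau)/\|\eta(\tau)\|$ along a sequence with $\|\eta(\tau)\|\to\infty$. For $\ell\in M_v$, the curve $K_Me^{\xi(\tau)}\ell$ is also a flow line of $F_v$. Its distance to $K_Me^{\xi(\tau)}$ is bounded, so the matrices

$$e^{\xi(\tau)}\ell e^{-\xi(\tau)}=e^{\eta(\tau)}\ell e^{-\eta(\tau)}$$

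are bounded. Hence $\ell_{xy}\ne0$ implies $\mu_x\ge\mu_y$.

The block diagonal part of $\ell$ is $\lim_{\sigma\to\infty}e^{-\sigma\mu}\ell e^{\sigma\mu}$. It lies in the centralizer $M'$ of $\mu$ in $M$. Therefore $H\subseteq N_{\lambda+\epsilon\mu}M'$ for small $\epsilon>0$. The group $M'$ is admissible, and it is proper because $0\ne\mu\in\mathfrak z^\perp$. ∎

## Appendix B: Proofs of the uniqueness theorems

### B.1. Blocks and pieces

Let $\Theta$ have a Latin pattern and no zero slice, and let $K$ be a group of unitary triples fixing $\Theta$. A partition of the columns of one mode is *invariant* if $K$ permutes the corresponding coordinate subspaces. A common refinement of invariant partitions is invariant. So each mode has a finest invariant partition, whose classes we call *blocks*.

A *piece* is a nonzero restriction $\Theta_{DEF}$ of $\Theta$ to a product of three blocks. The group $K$ permutes the pieces.

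**Lemma B.1.** *Suppose that no piece, regarded as a pattern by itself, has an overlapping pair. Then every piece is of one of two types.*

- *A **matching**: one block is a singleton, and the piece is a monomial matrix on the other two blocks.*
- *A **hexagon**: the blocks have size 3, there are six terms, each column is used twice, and any two columns of a block have a common neighbor in both other blocks.*

*Proof.* Let $D$ be a block of the first mode. For $x\in\mathbb C^D$ and a piece $\Theta_{DEF}$, let $Q(x)$ be the $E\times F$ matrix with entries $Q_{bc}=\sum_{a\in D}\bar x_a\theta_{abc}$. At most one term contributes to each entry. Moreover, $Q(x)$ has no $2\times2$ submatrix with four nonzero entries. Hence

$$\operatorname{tr}(QQ^*)^2=\sum_b\Big(\sum_c|Q_{bc}|^2\Big)^2+\sum_c\Big(\sum_b|Q_{bc}|^2\Big)^2-\sum_{b,c}|Q_{bc}|^4 . \tag{B.1}$$

In particular, $\operatorname{tr}QQ^*$ and $\operatorname{tr}(QQ^*)^2$ depend only on the numbers $|x_a|$.

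Let $U_D$ be the group of unitary maps of $\mathbb C^D$ that preserve these two functions for all pieces on $D$. It is closed and contains all diagonal unitary matrices. Its complexified Lie algebra is therefore spanned by matrix units $E_{xy}$. Closure under adjoints and commutators shows that the pairs $(x,y)$ that occur form an equivalence relation. The equivalence classes span the minimal invariant subspaces of this Lie algebra.

An element of $K$ that maps $\mathbb C^D$ to $\mathbb C^{D'}$ conjugates $U_D$ to $U_{D'}$. So the classes, taken over all blocks, form an invariant partition. Since the blocks are finest, each has a single class, and $U_D$ is the full unitary group. Both functions are thus constant on spheres. The same holds in the other modes.

Fix a piece with block sizes $k,l,m$. Let $p_s$ be the squared moduli of its weights, normalized to have sum 1, and put $P=\sum_sp_s^2$. Constancy of $\operatorname{tr}QQ^*$ shows that the three marginals of $p$ are uniform. In particular, every column of the three blocks is used.

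Write $\operatorname{tr}(QQ^*)^2=\kappa\|x\|^4$. Summing (B.1) over the unit vectors $x=e_a$ gives $k\kappa=P$. Taking for $x$ the vector of ones gives $k^2\kappa=1/l+1/m-P$. By symmetry,

$$(k+1)P=\frac1l+\frac1m,\qquad (l+1)P=\frac1k+\frac1m,\qquad (m+1)P=\frac1k+\frac1l . \tag{B.2}$$

If one block is a singleton, the piece is a matching. Assume that $k,l,m\ge2$, and let $r$ be the number of terms. By the Cauchy–Schwarz inequality, $P\ge1/r$.

If $k\ne l$, subtracting the first two equations gives $P=1/(kl)$. But $r<kl$, because the piece is Latin and has no overlapping pair. This is a contradiction. Thus $k=l=m$, and $r\ge1/P=k(k+1)/2$.

Let $d_b$ be the number of uses of $b\in E$. Two columns of $D$ have at most one common neighbor in $E$. By convexity,

$$\binom k2\ \ge\ \sum_{b\in E}\binom{d_b}2\ \ge\ \frac{k(k+1)(k-1)}8 . \tag{B.3}$$

Hence $k\le3$. If $k=2$, then $r=3=1/P$, so every $p_s$ equals $1/3$. The marginals then cannot be uniform. If $k=3$, equality holds throughout (B.3), for every ordered pair of modes. The piece is then a hexagon. ∎

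We call a block *large* if it has at least two columns.

**Lemma B.2.** *In the situation of Lemma B.1, let $D$ be a large block with no pair that overlaps in $\Theta$. Then the pieces on $D$ are either one hexagon or at most two matchings. In particular, each column of $D$ is used at most twice.*

*Proof.* Fix two columns of $D$. A matching supplies them with a common neighbor, namely its singleton. A hexagon supplies one in each of the other two modes. Distinct pieces supply distinct neighbors, because the pattern is Latin. There is at most one common neighbor in each of the other two modes. ∎

### B.2. Generic weights

Let $S$ be Latin and let $L$ be the space of arrays supported in $S$. For $F\in L$ with pattern $S$, let $\mathcal N(F)$ be the orthogonal complement of $\mathfrak g*F$ in $\mathfrak g*F+L$. By (3.1), it consists of the arrays in $L$ that are orthogonal to $X*F$ for all diagonal $X$. That is,

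$$\mathcal N(F)=\{(z_s/\bar f_s)_{s\in S}:\ z\text{ is a trade}\}. \tag{B.4}$$

**Lemma B.3.** *Let $G\in L$ be generic. If $g\in\mathcal G$ and $G'=g\cdot G\in L$, then $G'$ has pattern $S$, and $g$ maps $\mathfrak g*G+L$ onto $\mathfrak g*G'+L$.*

*Proof.* For $S'\subseteq S$, let $L'$ be the space of arrays supported in $S'$. Partition the variety

$$\{(g,F)\in\mathcal G\times L:\ g\cdot F\in L'\}$$

into finitely many smooth, locally closed subvarieties. By generic smoothness, a generic $G$ is a regular value of the projection of each of these to $L$, for all $S'$. We also require that $G$ has pattern $S$ and that $\dim(\mathfrak g*G+L)$ is maximal.

Now let $S'$ be the pattern of $G'$. Every $\ell\in L$ lifts to a tangent vector $(Xg,\ell)$ at $(g,G)$. This gives $X*G'+g\cdot\ell\in L'$. Hence $g$ maps $\mathfrak g*G+L$ into $\mathfrak g*G'+L'$. By (3.1), the latter space has dimension $\dim(\mathfrak g*G'+L)-|S\setminus S'|$. Maximality forces $S'=S$ and equality of the dimensions. ∎

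For $\ell\in L$, let $\rho_m(\ell)$ be the Gram matrix of the slices of $\ell$ in mode $m$. It is diagonal, with entries $\sum_{s\ni x}|\ell_s|^2$. For unitary $k$ we have $\rho_m(k\cdot\ell)=k_m\rho_m(\ell)k_m^*$. By (B.4), two columns separated by a trade lie in different joint eigenspaces of the matrices $\rho_m(\ell)$, $\ell\in\mathcal N(F)$.

### B.3. Comparing two decompositions

Suppose $(A,B,C)\cdot G=(\bar A,\bar B,\bar C)\cdot G'$, as in Theorem 2.2 or Theorem 5.1. This array has multilinear rank $(R_1,R_2,R_3)$. So corresponding component matrices have the same size and the same column space. Thus, for some $g\in\mathcal G$,

$$A=\bar Ag_1,\qquad B=\bar Bg_2,\qquad C=\bar Cg_3,\qquad G'=g\cdot G .$$

The direct sum $\Theta=G\oplus G'$ has a Latin pattern. Let $M_0$ consist of the nonsingular triples that either preserve the two summands in all modes or exchange them in all modes. This group is admissible. The stabilizer $H$ of $\Theta$ in $M_0$ contains the exchange built from $g$ and $g^{-1}$. Its Lie algebra is

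$$\mathfrak h=\{X:X*G=0\}\oplus\{X:X*G'=0\}.$$

Apply Theorem A.1. A diagonal rescaling changes neither patterns, nor (2.1), nor whether a matrix is monomial. We may therefore assume that $H=KH^\circ$, where $K$ is the unitary subgroup of $H$ and $H^\circ$ is its identity component. Blocks and pieces refer to this $K$. Each block lies in one of the two summands.

### B.4. Proof of Theorem 2.2

Clearly (ii) implies (i). Suppose $X*G=0$ with $X_1$ not diagonal. Then $(Ae^{\tau X_1},Be^{\tau X_2},Ce^{\tau X_3})$ is an alternative, and $e^{\tau X_1}$ is not monomial for small $\tau\ne0$. For real $G$ we can take $X$ real. So (i) implies (iii).

Assume (iii), and use the setting of section B.3. Call two columns of the same mode and summand *tied* if no scaling of $S$ separates them. Let $\Delta$ be the space of diagonal matrices obtained by restricting the scalings of $S$ to the first mode.

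By (2.1) and (3.1), the matrices $X_1$ with $X*G=0$ form the space $\Delta$. The corresponding space for $G'$ is conjugate to $\Delta$ and contains $\Delta$, so it equals $\Delta$. Hence $\mathfrak h$ acts on the first mode as $\Delta\oplus\Delta$, and $H^\circ$ acts diagonally there.

It suffices to show that the first mode has no large block. For then all of $H$ is monomial in that mode, and so is $g_1$.

*Step 1: Lemma B.1 applies.* The group $K$ normalizes $\mathfrak h$, so it permutes the joint eigenspaces of $\Delta\oplus\Delta$. Therefore every block of the first mode consists of tied columns, and

$$\text{every }X\in\mathfrak h\text{ acts as a scalar on each block of the first mode}. \tag{B.5}$$

We claim that two tied columns of one block, in any mode, never overlap. Under (a) this is the assumption, since the pattern of $G'$ is contained in $S$.

Under (b), apply Lemma B.3 to the original generic $G$. Both summands have pattern $S$. Every element of $\mathcal G$ taking $G$ to $G'$ maps $\mathfrak g*G+L$ onto $\mathfrak g*G'+L$. This property survives diagonal rescaling, since rescaling preserves $L$. A symmetry of $G$ or of $G'$ is a quotient of two such elements, so it preserves the corresponding space.

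Since $K$ is unitary, it therefore preserves or exchanges $\mathcal N(G)$ and $\mathcal N(G')$. So it permutes the joint eigenspaces of the matrices $\rho_m(\ell)$. Hence no trade separates two columns of one block, and the claim follows from (b).

Now consider a piece $\Theta_{DEF}$. No pair in $D$ overlaps. This also excludes pairs in $E$ or $F$ with two common neighbors in $D$. Suppose $b,b'\in E$ have a common neighbor $c\in F$ within the piece. Then there are terms $(a,b,c)$ and $(a',b',c)$ with $a,a'$ tied, so $b,b'$ are tied and do not overlap. The same holds for pairs in $F$. Thus Lemma B.1 applies, and Lemma B.2 applies to every large block of tied columns.

Suppose that $D$ is a large block of the first mode.

*Step 2: $D$ does not lie in a hexagon.* Suppose it lies in a hexagon $\Theta_{DEF}$. Any two columns of $E$ have a common neighbor in $F$, and conversely. So a scaling of the hexagon that is constant on $D$ is constant on $E$ and on $F$. In particular, $E$ and $F$ consist of tied columns. By Lemma B.2, no other term meets the hexagon.

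Every scaling of the hexagon therefore extends by zero to an element of $\mathfrak h$. There are nine columns and six terms, so these scalings form a space of dimension at least 3. Those that are constant on $D$ form a space of dimension 2. This contradicts (B.5).

*Step 3: $D$ does not lie in a matching.* A matching joins a large block of tied columns to another block of tied columns of the same size. By Lemma B.2, the large blocks reached from $D$ through matchings form a path or a cycle, and no other piece meets them. Number them consecutively as $D_i$, with $D_0=D$, and let $k\geq2$ be their common size.

Let $W_i$ be the nonsingular matrix of the matching between $D_i$ and $D_{i+1}$. Let $X$ act as $Z_i$ on $D_i$ and as zero on all other blocks. Then $X\in\mathfrak h$ provided that

$$Z_iW_i+W_iZ_{i+1}^T=0\quad\text{for all }i. \tag{B.6}$$

We show that (B.6) has a solution in which $Z_0$ is not scalar. This contradicts (B.5).

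For a path, $Z_0$ can be chosen freely. For a cycle of even length, (B.6) reduces to $Z_0W=WZ_0$ for some matrix $W$. Take $Z_0=W$ if $W$ is not scalar, and any nonscalar matrix otherwise.

For a cycle of odd length, (B.6) reduces to

$$Z_0W+WZ_0^T=0$$

for some nonsingular $W$. No nonzero solution is scalar, so we only need a nonzero solution. The matrix $\sigma=WW^{-T}$ satisfies $\sigma W\sigma^T=W$. Hence $Z_0=\sigma-\sigma^{-1}$ is a solution, and it is nonzero unless $\sigma^2=I$.

If $\sigma^2=I$, diagonalizing $\sigma$ shows that $W$ is congruent to the direct sum of a symmetric and a skew-symmetric matrix. Both are nonsingular, so one of them, say $W_*$, has order at least 2. On that summand take $VW_*^{-1}$, where $V\neq0$ is skew-symmetric if $W_*$ is symmetric, and symmetric otherwise. Extending by zero gives a nonzero solution.

Since $D$ lies in some piece, Steps 2 and 3 show that $D$ does not exist. This proves (ii). ∎

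### B.5. Proof of Corollary 2.3

Assumption (b) holds, so we only need (2.1) in each mode. For real $\xi$ and a term $s=(a,b,c)$, write $\xi(s)=\xi_a+\xi_b+\xi_c$. The function

$$\sum_{s\in S}\big(|g_s|^2e^{2\xi(s)}-2\xi(s)\big)$$

is coercive in the vector $(\xi(s))_{s\in S}$, so it attains its minimum. Rescale $G$ by $e^\xi$, with $\xi$ a minimizer. The squared norm of each slice then equals the number of uses of its column, which is constant in each mode.

Thus, for $M=\mathcal G$, the triple $\beta(G)$ is scalar in each mode. By Lemma A.2, the solution space of $X*G=0$ is the complex span of the Lie algebra of the unitary stabilizer of $G$. By Lemma B.3, this unitary stabilizer preserves $\mathcal N(G)$. It therefore permutes the joint eigenspaces of the matrices $\rho_m(\ell)$, which here are the coordinate axes. So its Lie algebra is diagonal, and (2.1) follows.

Now let $S$ be a Latin square of order $n\ge4$, and let $x,y$ be distinct columns of one mode. Choose two further columns $u,v$ of that mode. The slices of $x,u,v$ contain $3n$ terms on $2n+3$ columns. Their incidence matrix has rank at most $2n+1$. So the trades supported on these slices form a space of dimension at least $n-1$.

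The slices of $u$ and $v$ are two disjoint perfect matchings. Their union consists of at most $n/2$ cycles. A trade supported on them alternates in sign along each cycle and has sum zero on the slice of $u$. Such trades form a space of dimension at most $n/2-1$. Hence some trade touches $x$ but not $y$. ∎

### B.6. Proofs of Theorems 2.4 and 5.1

Let $S$ be Latin without overlapping pairs, and let $X*G=0$. Call the rung $(x,y)$ *active* if $X_{yx}\ne0$.

For every term $\{x,y',z\}$, the unknown $X_{yx}$ occurs in the equation at position $\{y,y',z\}$. This position lies outside $S$, and its equation has at most one unknown from each mode. If $(x,y)$ is active, the equation must contain a second active rung. Any two rungs in one equation are linked.

Consequently, if $(x,y)$ is active, every term containing $x$ contains a common neighbor of $x$ and $y$. There is at most one such neighbor in each of the other two modes. We obtain, for arbitrary weights,

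$$X_{yx}=0\ \text{ for all }y\ne x\ \text{ whenever }x\text{ is used at least three times}. \tag{B.7}$$

*Proof of Theorem 2.4.* By Theorem 2.2(a), we must show that (2.1) fails exactly when some ladder has a rung in the first mode.

Given a ladder, let $X_{yx}$ be alternately $1$ and $-1$ along its rungs, and let all other entries of $X$ be zero. The two contributions of each link cancel, so $X*G=0$.

Conversely, let $X*G=0$ have an active rung in the first mode. Suppose some equation contains three active rungs. For each of them, say $(x,y)$, the corresponding term of $x$ contains common neighbors of $x$ and $y$ in both other modes. So $x$ is used once. These three rungs then occur in no other equation, and any two of them form a ladder.

If our rung is not of this kind, join two active rungs whenever they share an equation. In the connected component of our rung, every rung $(x,y)$ has exactly one link for each term containing $x$. By (B.7), the component is a path or a cycle. The values $X_{yx}$ change sign across each link, so a cycle has even length. The component is a ladder. ∎

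*Proof of Theorem 5.1.* Use the setting of section B.3. The pattern of $\Theta$ has no overlapping pair, so Lemma B.1 applies, and Lemma B.2 applies to all large blocks. Since $H=KH^\circ$, we can write $g=kh$. Here $k$ is unitary with $k\cdot G=G'$, and $h$ lies in the identity component of the stabilizer of $G$.

Let $x$ be a column of the first mode that is used $n\ge3$ times. By (B.7), $h_1e_x$ is proportional to $e_x$. By Lemma B.2, $\{x\}$ is a block, so $k_1e_x$ is proportional to some $e_{x'}$. Since $A=A'g_1$, column $x$ of $A$ is proportional to column $x'$ of $A'$.

As $k$ is unitary, slice $x$ of $G$ and slice $x'$ of $G'$ have the same rank. In a Latin pattern this rank is the number of uses. The other modes are treated in the same way. If all columns are used at least three times, then $g_1,g_2,g_3$ are monomial, which gives the last statement. ∎
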